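# Sharp Limits on Corpus-Sampling Disagreement in Masked Reconstruction of Class-Based Zipf Text

Claude

*Autonomous unpublished manuscript*

**Abstract.** Could a better predictor make the disagreement between independently collected corpora fall like $1/n$? Krishna (2026) observed a much slower decline for a count-based reconstructor and attributed it to smoothing. We determine how far the decline can be improved when tokens belong to finitely many distinguishable classes, have Zipf frequencies with exponent $s>1$, and remain informative when rare. Classes may depend on each other arbitrarily within sources of bounded length. Our lower bounds hold at each such population for every predictor that treats all but finitely many token labels symmetrically. The best excess squared error has order $n^{-(s-1)/s}$, and attaining it forces disagreement of the same order. For regularly spaced frequencies, the best excess error compatible with $O(1/n)$ disagreement has order $(\log n/n)^{(s-1)/(s+2)}$. In that case we also find, up to constants, the corpus size needed to meet small accuracy and disagreement targets together. When the classes of training tokens are revealed, the trade-off at the best rate is given exactly by a polylogarithm. In a two-token example, no equally accurate symmetric predictor lowers the asymptotic disagreement of Krishna's smoothing rule at $\alpha=5$ by more than 5.4% at $s=2$, or by more than 2.1% as $s\downarrow1$.

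## 1 Introduction and Related Work

Two groups that collect text from one population and run the same training procedure will obtain different predictions. Krishna (2026) studies their mean squared difference for a masked-token reconstructor built from smoothed pair counts, and proves that it is $O(1/n)$ in the corpus size when the vocabulary is fixed. The experiments in that paper are far from this regime: quadrupling the corpus lowers disagreement by 5–40% rather than 75%. The paper traces the gap to smoothing, leaves growing vocabularies open, and asks how much text reproducible predictions require.

We ask whether a different predictor could do better. A constant predictor has no disagreement, so the question concerns disagreement at a given accuracy. We answer it for text with finitely many token classes and Zipf frequencies within classes. Predictors may know every parameter of the population. They must only be *label-blind*: apart from finitely many tokens, they have to learn from the corpus which token is which.

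The obstruction does not depend on smoothing. An accurate predictor relies on frequent tokens but cannot rely on unseen ones, and it can place a token between these extremes only through a noisy count. The noise can be removed when neighboring frequency ranks can be told apart. This is possible for roughly the first $n^{1/(s+2)}$ ranks, whereas the corpus contains about $n^{1/s}$ distinct tokens.

**Contributions.** All three results concern label-blind predictors in this model.

**(1)** We bound the trade-off between error and disagreement at the best error rate by an explicit curve (Theorem 1). The curve is attained when training tokens carry class tags. Source dependence and masking affect it through a single constant.

**(2)** For regularly spaced frequencies, we determine the trade-off at slower error rates, with or without tags (Theorem 2). This gives the required corpus size and the accuracy cost of $1/n$ disagreement, including the logarithmic factor.

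**(3)** We compute how far additive smoothing lies from the optimal curve (Theorem 4). In an explicit example, the comparison applies directly to Krishna's conditional rows.

**Related work.** Eaton et al. (2026) prove upper bounds on the same squared disagreement for several algorithms, with a matching example for stacking. Low (1995) and Derumigny and Schmidt-Hieber (2023) bound the variance of arbitrary estimators in terms of their worst-case bias, chiefly in Gaussian models. We use a $\chi^2$ inequality from that literature, but apply it along the frequency ranks of one fixed population.

The error rate $n^{-(s-1)/s}$ is familiar from occupancy theory and Zipf learning curves (Karlin, 1967; Hutter, 2021). Feder et al. (2026) obtain sharp log-loss bounds for label-invariant predictors on Zipf sources. These results do not constrain variation across corpora. The scale $(n/\log n)^{1/(s+2)}$ is due to Dyer and Owen (2012), who show that about this many leading Zipf–Poisson counts appear in the correct order. We show that it limits every label-blind predictor with $1/n$ disagreement.

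Several of our tools have precedents. Orlitsky and Suresh (2015) compare estimators with one that knows the distribution up to relabeling. Greenshtein and Ritov (2009) and Liang and Han (2025) compare permutation-invariant rules with coordinatewise rules. Our one-token calculation uses a Poisson–gamma Gibbs operator (Diaconis et al., 2008), iterated as for a geometric branching process. Our constructions use count-dependent word dropout (Kiperwasser and Goldberg, 2016) and rounding, a standard device in replicable learning (Impagliazzo et al., 2022).

## 2 Population and Predictors

We place a class-based text model (Brown et al., 1992) inside Krishna's sampling scheme. A source is first drawn as a sequence of between $1$ and $T_{\max}$ chunks, each listing $L$ classes from a finite set. Its law is arbitrary. Every position of class $c$ then independently receives token $(c,r)$ with probability $\mu_{c,r}$, which is nonincreasing in the rank $r$. We regard $\mu_c$ as a vector in $\ell^2(V)$, where $V$ is the vocabulary.

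A class is either *closed*, with finitely many tokens and $a_c=0$, or *open*, with

$$\mu_{c,r}\sim a_cr^{-s},\qquad a_c>0. \tag{1}$$

The exponent $s>1$ is common to all open classes. Write $\beta=1-1/s$.

A corpus $\mathcal D$ takes independent sources until it has $n$ chunks, cutting the last source short. Let $Q(\mathbf c)$ be the expected number of chunks with class sequence $\mathbf c$ in a source, divided by the expected source length. Let $\ell_c>0$ be the mean number of class-$c$ positions under $Q$. For a token $b=(c,r)$, write $N_b$ for its corpus count, $c(b)=c$, $\mu_b=\mu_{c,r}$, and $\lambda_b=n\ell_c\mu_b$.

Let $Q_c$ list the values $Q(\mathbf c)$ with $c_j=c$, indexed by the position $j$ and the other $L-1$ classes. We assume that classes are *distinguishable*, meaning that no two vectors $Q_c$ are proportional. The lower bounds do not use this assumption.

**Error and disagreement.** The input $Z$ is a new chunk with class law $Q$, partly hidden by an independent mask $M$ with any fixed law. The norm $\|\cdot\|_M^2$ averages squared Euclidean norms over hidden positions and is zero if there are none. The target at hidden position $i$ has the form

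$$f_i(Z)=h_{i,0}\,p+\sum_c h_{i,c}\,\mu_c . \tag{2}$$

Here $p$ is a fixed finitely supported vector. The coefficients depend only on the mask and the visible classes, and are zero for impossible patterns. For a predictor $F$ and independent corpora $\mathcal D,\mathcal D'$, define

$$\mathcal E_n=\mathbb E\|F(\mathcal D,Z)-f(Z)\|_M^2,\qquad \mathfrak D_n=\mathbb E\|F(\mathcal D,Z)-F(\mathcal D',Z)\|_M^2 . \tag{3}$$

Disagreement is twice the average variance across corpora, so $\mathfrak D_n\le2\mathcal E_n$.

The conditional law of the hidden token has the form (2), and for this target $\mathcal E_n$ is excess MSE. The infinite-data limit of Krishna's reconstructor, with auxiliary unigram $p$, also has this form.

**Label-blind predictors.** Fix a finite set $V_0$ containing the support of $p$, all closed-class tokens, and the top token of each class. It may also contain every token of a fixed auxiliary corpus. We call $F$ *label-blind* if $F(\pi\mathcal D,\pi Z)=\pi F(\mathcal D,Z)$ for every permutation $\pi$ of finitely many tokens outside $V_0$. Krishna's reconstructor is an example. The predictor may otherwise depend freely on $n$ and the population.

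A *tagged* corpus also reveals the class at each training position. Inputs are never tagged. Our lower bounds allow tags. They extend to randomized learners whose seed average is label-blind, and to arbitrary predictors if both quantities in (3) are maximized over relabelings (Appendix A).

**The value of a rare token.** A *frame* $z$ is an input with one visible position left blank. Let $P(z,c)$ be the probability that $Z$ matches $z$ and has class $c$ at the blank, and let $f(z,c)$ be the resulting target. Set

$$\omega_c=\frac{\Gamma(\beta)a_c^{1/s}}{s\,\ell_c^{\beta}},\qquad I=\sum_z\min_x\sum_c\omega_cP(z,c)\,\|f(z,c)-x\|_M^2 . \tag{4}$$

The minimizer $\bar f(z)$ is a weighted mean, taken to be zero if all weights vanish. It is the best guess when the blank holds an unseen token. The constant $I$ is finite. **We assume $I>0$ throughout.** This says that two open classes can fill some frame and lead to different targets.

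## 3 Disagreement Limits and Corpus-Size Response

### 3.1 The frontier at the best error rate

A *backoff rule* is a function $u:\{0,1,\ldots\}\to[0,1]$ with $u(0)=1$. It gives the probability of ignoring a token seen $m$ times. For the visible token $b_j$ at position $j$, put $u_j=u(N_{b_j})$, and let $z_j$ be the frame obtained by blanking $j$. Define

$$F^u=f(Z)\prod_j(1-u_j)+\sum_j\bar f(z_j)\,u_j\prod_{j'\ne j}(1-u_{j'}). \tag{5}$$

This expression uses the classes of seen tokens only. It becomes a label-blind predictor when these classes are read from tags and the vectors $\mu_c$ are estimated from counts.

With $N\sim\operatorname{Poisson}(\lambda)$ and $\sigma(d\lambda)=\lambda^{\beta-1}d\lambda/\Gamma(\beta)$, let

$$e(u)=\int_0^\infty\mathbb E_\lambda\|u(N)\|^2\,d\sigma,\qquad v(u)=\int_0^\infty\operatorname{Var}_\lambda u(N)\,d\sigma . \tag{6}$$

If $u(m)=O(1/m)$, Appendix B shows that $F^u$ and its tagged version satisfy

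$$n^\beta\mathcal E_n\to I\,e(u),\qquad n^\beta\mathfrak D_n\to2I\,v(u). \tag{7}$$

No other use of the corpus improves on the best such rule.

**Theorem 1 (Exact frontier).** *Fix $\eta>0$, put $y=\eta/(1+\eta)$, and write $\operatorname{Li}_\beta(y)=\sum_{t\ge1}y^tt^{-\beta}$. Over label-blind predictors with tagged corpora,*

$$\lim_{n\to\infty}n^\beta\inf_F\Big\{\mathcal E_n+\frac\eta2\mathfrak D_n\Big\}=I\,\Phi(\eta),\qquad \Phi(\eta)=\frac{\eta}{\operatorname{Li}_\beta(y)} . \tag{8}$$

*The limit is attained by the backoff rule*

$$u_\eta(m)=\frac1{\operatorname{Li}_\beta(y)}\sum_{t\ge1}\frac{y^t}{t^\beta}\Big(1-\frac1t\Big)^m . \tag{9}$$

*Without tags, the lower limit is at least $I\Phi(\eta)$, and the upper limit is at most $(1+o(1))I\Phi(\eta)$ as $\eta\to\infty$.*

Since $\mathfrak D_n\le2\mathcal E_n$, the best error has order $n^{-\beta}$. Moreover, $\Phi(\eta)\sim\eta^\beta/\Gamma(1-\beta)$ is unbounded. Hence **$\mathcal E_n=O(n^{-\beta})$ forces $\mathfrak D_n\asymp n^{-\beta}$**. For scale, declines of 5–40% over a fourfold increase would correspond to $\beta$ between about 0.04 and 0.37.

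### 3.2 How much text does reproducibility require?

For slower error rates, we assume that frequencies in each open class are regularly spaced:

$$\mu_{c,r}-\mu_{c,r+1}\asymp r^{-s-1}. \tag{10}$$

Zipf and Zipf–Mandelbrot laws satisfy this condition. The parameter $k$ below can be read as the number of tokens on which the predictor relies.

**Theorem 2 (Trade-off at every error rate).** *Assume (10). There are constants $C,\kappa,k_0>0$, depending only on the population, mask law, target, and $V_0$, with the following properties.*

*(a) For all $n$ and $k\ge k_0$, every label-blind predictor, with or without tags, satisfies*

$$k^{s-1}\mathcal E_n+\frac nk\,e^{Cn/k^{s+2}}\,\mathfrak D_n\ge\kappa . \tag{11}$$

*This remains true if each open class is truncated at a rank $K\ge C(k+n^{1/s})$ and renormalized.*

*(b) For all $k\ge1$ and $n\ge k^s$, some label-blind predictor without tags satisfies*

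$$\mathcal E_n\le Ck^{1-s},\qquad \mathfrak D_n\le C\,\frac kn\,e^{-\kappa n/k^{s+2}} . \tag{12}$$

**Corollary 3.** *Assume (10), and consider label-blind predictors.*

*(i) Let $0<\delta\le\varepsilon$ with $\varepsilon$ sufficiently small, and put $k=\varepsilon^{-1/(s-1)}$. The smallest corpus size permitting both $\mathcal E_n\le\varepsilon$ and $\mathfrak D_n\le\delta$ satisfies*

$$n(\varepsilon,\delta)\asymp k^{s+2}\log\Big(1+\frac1{\delta k^{s+1}}\Big). \tag{13}$$

*(ii) Among sequences with $\mathfrak D_n=O(n^{-d})$, the best attainable order of $\mathcal E_n$ is*

$$\begin{cases} n^{-(s-1)(1-d)}, & \beta\le d\le\frac{s+1}{s+2},\\[3pt] (\log n/n)^{(s-1)/(s+2)}, & d>\frac{s+1}{s+2}.\end{cases} \tag{14}$$

The $O(1/n)$ rate can therefore be restored, but at a large cost. To match the accuracy available from $n_0$ chunks, a sequence with this disagreement rate needs order $n_0^{1+2/s}\log n_0$ chunks. This is nearly the cube of $n_0$ when $s$ is close to one. Faster polynomial decay costs only a further constant factor.

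## 4 Comparison with Additive Smoothing

Krishna's rows give weight $u(m)=\alpha/(m+\alpha)$ to the baseline. Write $e_\alpha$ and $v_\alpha$ for the quantities (6) under this rule, and define

$$\operatorname{Eff}(\alpha,\beta)=\sup_{\eta>0}\frac{\Phi(\eta)-e_\alpha}{\eta\,v_\alpha}. \tag{15}$$

**Theorem 4 (Room for improvement).** *Every label-blind sequence with $\limsup n^\beta\mathcal E_n\le Ie_\alpha$ has*

$$\liminf n^\beta\mathfrak D_n\ge\operatorname{Eff}(\alpha,\beta)\cdot2Iv_\alpha ,$$

*and equality is attainable with tags. Furthermore,*

$$\lim_{\alpha\to\infty}\operatorname{Eff}(\alpha,\beta)=\frac{6\,\Gamma(1-\beta)^{-2/\beta}}{(1-\beta)(2-\beta)}, \tag{16}$$

*which is at least $8/\pi^2$ for $1<s\le2$. The values in Table 1 hold.*

**Table 1.** Fraction of the additive rule's asymptotic disagreement that every equally accurate label-blind predictor must retain. The limit in $n$ is taken first, and $\gamma$ is Euler's constant.

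| Zipf exponent | $\alpha=5$ | $\alpha\to\infty$ |
|---|---|---|
| $s\downarrow1$ | at least $0.979$ | $3e^{-2\gamma}\approx0.946$ |
| $s=2$ | at least $0.946$ | $8/\pi^2\approx0.811$ |

**A two-token example.** Let each chunk consist of a visible stem and a hidden ending. The stem's class is uniform among at least two open classes with identical frequency profiles. Each class determines its own ending. The target is the conditional law of the ending, so $\bar f(z)$ is the uniform distribution $p$ on endings. For a stem $b$, formula (5) becomes

$$\frac{N(b,\cdot)+\alpha p}{N(b,+)+\alpha},$$

where $N(b,\cdot)$ lists its pair counts and $N(b,+)$ is their total. This is Krishna's conditional row with baseline $p$. Table 1 thus applies directly to that row, including at the value $\alpha=5$ used in the main experiments.

## 5 Discussion and Limitations

In this model, slowly falling disagreement is a necessary cost of learning from rare tokens. Changing the smoothing rule or the architecture cannot improve its order while keeping the best error rate.

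**Further applications.** Formula (13) is a benchmark for corpus planning that does not depend on a training method. Corollary 3 also bears on Krishna's small diffusion models, whose disagreement falls at roughly the $1/n$ rate over the sizes tested. In our model, a label-blind learner cannot sustain that rate together with the best error rate.

**Limitations.** Tokens are independent given their classes, so individual words have no additional burstiness. The vocabulary is infinite except in the truncated form of Theorem 2(a), and there is no conflict with Krishna's fixed-vocabulary proposition. The constants may be large for long chunks.

Our constructions use population parameters. They establish sharpness and are not proposed as practical algorithms. Table 1 concerns the predictor (5) and the two-token example, and makes no claim about the multi-lag reconstructor on real text. We do not address the calibration of reference forecasts.

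## AI Use Statement

This paper was written by an AI system. No experiments were run. Table 1 was evaluated without software from the formulas in Appendix C.

# Appendix

Positive constants $C$ and $\kappa$ may change between occurrences. The variance of a vector is its mean squared distance from its mean. We write $z[b]$ for the frame $z$ filled with token $b$.

## A Proofs of the Lower Bounds

**Reductions.** Project every output vector onto a ball centered at zero that contains all target values. This preserves label-blindness and increases neither quantity in (3), so we assume that outputs are bounded. By Jensen's inequality, averaging over a random seed also increases neither quantity, whether or not the two fits share the seed.

For an arbitrary predictor, average $\pi^{-1}F(\pi\,\cdot)$ over all permutations of the first $m$ tokens outside $V_0$. By convexity, the average has error and disagreement at most the corresponding suprema over relabelings. There are countably many possible arguments, so a subsequence of these averages converges weakly at each of them. The limit is label-blind and obeys the same bounds, by weak lower semicontinuity of the norm and Fatou's lemma.

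**Counts.** Let $n_c\le nL$ be the number of class-$c$ positions in the corpus. Let source $g$ have $T_g$ chunks and $S_g$ such positions. As in Krishna's source centering, $n_c-n\ell_c$ differs by $O(1)$ from a stopped sum of at most $n$ bounded, independent, centered terms $S_g-\ell_cT_g$. Azuma's inequality gives

$$\Pr(|n_c-n\ell_c|\ge w)\le Ce^{-\kappa w^2/n}.$$

Given all classes, $N_b$ is $\operatorname{Binomial}(n_c,\mu_b)$. Bernstein's inequality therefore gives $\Pr(|N_b-\lambda_b|\ge w)\le Ce^{-\kappa w^2/(\lambda_b+w)}$. Taking $w=x\max(x,\sqrt{\lambda_b})$, and using the binomial variance for the second claim, we obtain

$$\Pr\big(|\sqrt{N_b}-\sqrt{\lambda_b}|\ge x\big)\le Ce^{-\kappa x^2},\qquad \mathbb E(N_b-\lambda_b)^2\le C\lambda_b . \tag{17}$$

The total variation distance between the law of $N_b$ and $\operatorname{Poisson}(\lambda_b)$ is at most $nL\mu_b^2+\mu_b\mathbb E|n_c-n\ell_c|$. It tends to zero uniformly over bounded $\lambda_b$.

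**Zipf sums.** In an open class, $\lambda_{c,r}\le x$ starting at a rank asymptotic to $(n\ell_ca_c/x)^{1/s}$. Summing (1) from that rank gives, for fixed $x>0$,

$$n^\beta\sum_{r:\lambda_{c,r}\le x}\mu_{c,r}\longrightarrow\omega_c\,\sigma((0,x]). \tag{18}$$

Hence weighted sums of continuous functions of $\lambda_{c,r}$ over bounded intervals converge to their integrals against $\omega_c\sigma$. Splitting at the same rank also gives, uniformly in $x>0$,

$$\sum_b\mu_b\min(1,x/\lambda_b)\le C(x/n)^\beta . \tag{19}$$

**The one-token problem.**

**Lemma 5.** *Every bounded function $u$ from $\{0,1,\ldots\}$ to a Euclidean space satisfies $e(u)+\eta v(u)\ge\Phi(\eta)\|u(0)\|^2$. Equality holds for $u_\eta$.*

*Proof.* It suffices to treat scalar $u$ with $e(u)<\infty$. Put

$$\nu_m=\int\Pr\nolimits_\lambda(N=m)\,d\sigma=\frac{\Gamma(m+\beta)}{\Gamma(\beta)\,m!},$$

so that $\nu_0=1$ and $e(u)=\langle u,u\rangle$ in $\ell^2(\nu)$. Let $\mathcal Tu(m)$ be the average of $\mathbb E_\lambda u(N)$ over $\lambda\sim\operatorname{Gamma}(m+\beta,1)$. Then

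$$\langle u,\mathcal Tw\rangle=\int\mathbb E_\lambda u(N)\;\mathbb E_\lambda w(N)\,d\sigma .$$

Thus $\mathcal T$ is self-adjoint, $0\preceq\mathcal T\preceq1$, and

$$e(u)+\eta v(u)=(1+\eta)\langle u,(1-y\mathcal T)u\rangle .$$

The operator maps $m\mapsto x^m$ to $m\mapsto(2-x)^{-m-\beta}$. The functions $g_t(m)=t^{-\beta}(1-1/t)^m$ therefore satisfy $\mathcal Tg_t=g_{t+1}$, and $g_1$ is the indicator of zero. Hence $G=\sum_{t\ge1}y^{t-1}g_t$ solves $(1-y\mathcal T)G=g_1$. Cauchy–Schwarz for the positive form $1-y\mathcal T$ gives

$$u(0)^2=\langle u,(1-y\mathcal T)G\rangle^2\le\langle u,(1-y\mathcal T)u\rangle\,G(0).$$

Since $G(0)=\operatorname{Li}_\beta(y)/y$ and $(1+\eta)y=\eta$, the inequality follows. Equality holds for $G/G(0)=u_\eta$. ∎

**Inserting a token.** Fix a finite set $W\supseteq V_0$ and a frame $z$ whose tokens lie in $W$. A subscript $W$ restricts outputs to coordinates in $W$. Only finitely many tokens occur in the data, so $F_W$ is unchanged by any one-to-one renaming among tokens outside $W$. We can therefore evaluate it on data containing a new symbol $\star$.

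Let $\mathcal D^{c,m}$ be an ordinary corpus in which $m$ uniformly chosen class-$c$ positions, or all of them if there are fewer, are overwritten by $\star$. Tags are unchanged.

**Lemma 6.** *Let $c$ be open and let $N\sim\operatorname{Poisson}(\lambda_{c,r})$ be independent of the corpus. The total variation distance between the laws of $F_W(\mathcal D,z[(c,r)])$ and $F_W(\mathcal D^{c,N},z[\star])$ tends to zero, uniformly over label-blind $F$ and bounded $\lambda_{c,r}$.*

*Proof.* Drop the subscript $c$. We have $\mu_r=O(1/n)$, so $r\to\infty$. Rename rank $r$ as $\star$, and rank $j+1$ as $j$ for every $j\ge r$. For large $n$, this leaves $F_W$ unchanged.

Class-$c$ positions now have the law $\mu'$ with mass $\mu_r$ at $\star$, mass $\mu_j$ at $j<r$, and mass $\mu_{j+1}$ at $j\ge r$. Compare it with $\mu''=\mu_r\delta_\star+(1-\mu_r)\mu$:

$$\big\|\sqrt{\mu'}-\sqrt{\mu''}\big\|_2^2\le2\sum_{j\ge r}\frac{(\mu_j-\mu_{j+1})^2}{\mu_j}+2\mu_r^2\le2\mu_r\sup_{j\ge r}\Big(1-\frac{\mu_{j+1}}{\mu_j}\Big)+2\mu_r^2=o(1/n).$$

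Given the classes, at most $nL$ independent positions are affected. Squared Hellinger distance is subadditive over them, so the two corpus laws are $o(1)$ apart in total variation.

Under $\mu''$, each class-$c$ position of an ordinary corpus is overwritten independently with probability $\mu_r$. The Poisson approximation above, applied conditionally on that corpus, replaces the number of overwritten positions by $N$. ∎

**Lower bound in Theorem 1.** Take any label-blind sequence $F_n$, and pass to a subsequence attaining the lower limit of $n^\beta(\mathcal E_n+\eta\mathfrak D_n/2)$. Fix $W$. For each of the finitely many frames with tokens in $W$ and each open class, define

$$u_{n,z,c}(m)=\mathbb E\,F_{n,W}(\mathcal D^{c,m},z[\star])-f_W(z,c).$$

Along a further subsequence, all these uniformly bounded functions converge pointwise to limits $u_{z,c}$. Since $\mathcal D^{c,0}$ does not depend on $c$, there is a vector $x_z$ with

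$$u_{z,c}(0)=x_z-f_W(z,c)\quad\text{for every open }c .$$

The objective is the average over inputs of mean squared error plus $\eta$ times variance. Fix $\rho>0$ and retain only the inputs $z[(c,r)]$ with $\lambda_{c,r}\in[\rho,1/\rho]$. They have probabilities $P(z,c)\mu_{c,r}$. For large $n$ they are distinct, because each has exactly one visible token outside $W$.

At such an input, restrict the output to $W$, apply Lemma 6, and replace the output by its conditional mean given $N$. By Jensen's inequality, the cost of the input is at least

$$\mathbb E_\lambda\|u_{z,c}(N)\|_M^2+\eta\operatorname{Var}_\lambda u_{z,c}(N)-o(1),\qquad\lambda=\lambda_{c,r},$$

uniformly over the retained ranks. Sum using (18), let $\rho\downarrow0$, and apply Lemma 5. The lower limit is at least

$$\Phi(\eta)\sum_{z}\sum_c\omega_cP(z,c)\|x_z-f_W(z,c)\|_M^2 ,$$

where $z$ ranges over the retained frames. Minimize over each $x_z$ using

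$$\min_x\sum_cw_c\|x-f_c\|^2=\frac{\sum_{c,c'}w_cw_{c'}\|f_c-f_{c'}\|^2}{2\sum_cw_c}.$$

As $W\uparrow V$, monotone convergence gives $I\Phi(\eta)$. ∎

**Proof of Theorem 2(a).** Since $I>0$, there are a frame $z$ and open classes $c,c'$ with $P(z,c),P(z,c')>0$ whose targets differ in some output coordinate. Call the two values $\phi_c,\phi_{c'}$, and put $\Delta=|\phi_c-\phi_{c'}|$. Choose $k_0$ above the ranks of all tokens in $V_0$, in $z$, and indexing that coordinate.

Let $Y_{c,r}(\mathcal D)$ be this coordinate of $F(\mathcal D,z[(c,r)])$, with mean $\bar Y_{c,r}$. Then

$$\sum_r\mu_{c,r}\operatorname{Var}Y_{c,r}\le C\mathfrak D_n,\qquad\sum_r\mu_{c,r}(\bar Y_{c,r}-\phi_c)^2\le C\mathcal E_n . \tag{20}$$

For $r\ge k$, let $\pi$ exchange $(c,r)$ and $(c,r+1)$. Label-blindness gives $Y_{c,r+1}(\mathcal D)=Y_{c,r}(\pi\mathcal D)$. By (10), the $\chi^2$ divergence caused by this exchange at one position is

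$$(\mu_{c,r}-\mu_{c,r+1})^2\big(\mu_{c,r}^{-1}+\mu_{c,r+1}^{-1}\big)\le Cr^{-s-2}.$$

Conditioning on the classes, the divergence for the whole corpus satisfies

$$\chi_r^2\le(1+Cr^{-s-2})^{nL}-1\le Cnr^{-s-2}e^{Cn/k^{s+2}} .$$

Cauchy–Schwarz against the likelihood ratio gives the Hammersley–Chapman–Robbins bound $(\bar Y_{c,r+1}-\bar Y_{c,r})^2\le\chi_r^2\operatorname{Var}Y_{c,r}$. A second application, over ranks, yields

$$\Big(\sum_{r\ge k}|\bar Y_{c,r+1}-\bar Y_{c,r}|\Big)^2\le C\mathfrak D_n\sum_{r\ge k}\frac{\chi_r^2}{\mu_{c,r}}\le C\,\frac nk\,e^{Cn/k^{s+2}}\mathfrak D_n .$$

Ranks in $[k,2k]$ have total mass of order $k^{1-s}$. By (20), one of them satisfies $(\bar Y_{c,r}-\phi_c)^2\le Ck^{s-1}\mathcal E_n$. If $B$ denotes the left side of (11), it follows that $|\bar Y_{c,K}-\phi_c|\le C\sqrt B$ for every $K\ge2k$. The same holds for $c'$.

When neither $(c,K)$ nor $(c',K)$ occurs in the corpus, label-blindness gives $Y_{c,K}=Y_{c',K}$. Hence

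$$\Delta\le C\sqrt B+CnK^{-s}.$$

Taking $K\ge C(k+n^{1/s})$ with $C$ large proves (11).

Only ranks up to $K$ are needed in this argument. Truncating there multiplies frequencies by factors tending to one as $K\to\infty$. Thus $\Delta$ and the frame probabilities remain bounded below, and the proof also covers the truncated model. ∎

## B Matching Constructions

**Backoff limits.** Fix a rule with $u(m)=O(1/m)$. Expanding (5) gives

$$F^u-f(Z)=\sum_ju_j\{\bar f(z_j)-f(Z)\}+O\Big(\sum_{j\ne j'}u_ju_{j'}\Big).$$

Put $\xi_b=(\mathbb E\,u(N_b)^2)^{1/2}$. By (17), $\xi_b=O(\min(1,1/\lambda_b))$. At a fixed input, all cross terms and remainders in the mean squared error and the variance are $O(\sum_{j\ne j'}\xi_{b_j}\xi_{b_{j'}})$. Input tokens are independent given their classes, so (19) bounds the average of these terms by $O(n^{-2\beta})$.

The remaining part of the error is

$$\sum_{z,c}P(z,c)\|\bar f(z)-f(z,c)\|_M^2\sum_r\mu_{c,r}\,\mathbb E\,u(N_{c,r})^2 .$$

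Multiply the inner sum by $n^\beta$. On $\lambda_{c,r}\in[\rho,1/\rho]$, apply Poisson approximation and (18). By (19), the ranges below and above contribute $O(\rho^\beta)$ and $O(\rho)$. The limit is therefore $\omega_ce(u)$. The same argument with variances gives $\omega_cv(u)$, proving (7) for $F^u$.

With tags, replace $\mu_c$ by $\hat\mu_c(b)=N_b\mathbf 1\{c(b)=c\}/(n\ell_c)$. By (17), this changes the prediction by $O(1/n)$ in mean square, which does not affect (7). Finally, $(1-1/t)^m\le t/(m+1)$ shows that $u_\eta(m)=O(1/m)$. The equality case of Lemma 5 completes (8).

**Removing the tags.** For a token $b$, count the chunks in which $b$ occupies position $j$ and every other position holds the top token of a specified class. Collect these counts in a vector $N_b^*$. Let $Q_c^*$ be $Q_c$ with each entry multiplied by the probabilities of those top tokens. The vectors $Q_c^*$ are nonzero and pairwise nonproportional.

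Let $\tilde c(b)$ be the class whose vector makes the smallest angle with $N_b^*$. Resolve ties and zero vectors by a fixed ordering of classes. This procedure is label-blind.

Each entry of $N_b^*$ is binomial given the classes. The argument for (17) shows that, for fixed $\rho>0$, the event $\|N_b^*-n\mu_bQ^*_{c(b)}\|>\rho n\mu_b$ has probability at most $Ce^{-\kappa\lambda_b}$. For small $\rho$, classification is correct outside this event. Using (17) instead when $\lambda_b\le x/4$, we obtain

$$\Pr\{\tilde c(b)\ne c(b),\ N_b\ge x\}\le Ce^{-\kappa(x+\lambda_b)},\qquad x\ge0 . \tag{21}$$

Let $\tilde F^u$ be (5) computed with the classes $\tilde c$ and estimates $\tilde\mu_c$. Every term using the class of $b_j$ has a factor $1-u_j$. Thus, with $C$ independent of $u$,

$$\mathbb E\|\tilde F^u-F^u\|_M^2\le C\sum_c\mathbb E\|\tilde\mu_c-\mu_c\|_2^2+C\sum_b\mu_b\,\mathbb E\big[(1-u(N_b))^2\mathbf 1\{\tilde c(b)\ne c(b)\}\big]. \tag{22}$$

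Take $\tilde\mu_c(b)=N_b\mathbf 1\{\tilde c(b)=c\}/(n\ell_c)$. Equations (17) and (21) give

$$\mathbb E\big[N_b^2\mathbf 1\{\tilde c(b)\ne c(b)\}\big]\le C\min(\lambda_b,e^{-\kappa\lambda_b}).$$

Since $\sum_b\lambda_b=nL$, the first sum in (22) is $O(1/n)$. If $1-u(m)\le\theta m$, then (19) bounds the second sum, and

$$\mathbb E\|\tilde F^u-F^u\|_M^2\le C/n+C\theta^2n^{-\beta}. \tag{23}$$

For $u_\eta$, the inequality $1-(1-1/t)^m\le m/t$ permits $\theta=C/\operatorname{Li}_\beta(y)$. The objective in (8) is a squared norm of $F-f$, bounded by $1+\eta$ times its mean square. As $\eta\to\infty$, we have $(1+\eta)\theta^2=o(\Phi(\eta))$. The triangle inequality proves the last assertion of Theorem 1. ∎

**Proof of Theorem 2(b).** We may assume that $n$ is large, since otherwise the zero predictor suffices. Put $\Lambda=nk^{-s}\ge1$, $\tau=n/k^{s+2}$, and $w_b=\min(1,\Lambda/\lambda_b)$. We construct a rule, defined on $[0,\infty)$, such that

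$$u(\lambda_b)^2\le Cw_b,\qquad\mathbb E\{u(N_b)-u(\lambda_b)\}^2\le C\Lambda^{-1}e^{-\kappa\tau}w_b . \tag{24}$$

Expression (5) is Lipschitz in the $u_j$ and equals $f$ when they vanish. Also $\sum_b\mu_bw_b\le Ck^{1-s}$ by (19). Hence (24) gives (12) for $F^u$. In each case below, we then pass to a predictor computed from untagged data.

*Case $\tau\le1$.* Take $u(m)=\Lambda/(m+\Lambda)$. Then

$$|u(m)-u(\lambda)|\le\frac{|m-\lambda|}{\lambda+\Lambda}, \tag{25}$$

so (17) gives (24). Apply (23) with $\theta=1/\Lambda$. The added mean square is $O(k/n)$, because $k/n=\Lambda^{\beta-1}n^{-\beta}$.

*Case $\tau>1$.* Tokens with $\lambda_b\ge\Lambda$ have rank $O(k)$. By (10), their values $\sqrt{\lambda_b}$ within an open class are at least $\kappa\sqrt\tau$ apart. Partition $[\sqrt\Lambda,\infty)$ into intervals of length $\sqrt\tau$. Each contains $O(1)$ of these values over all classes. We can therefore choose in each interval a cut point at distance at least $\kappa\sqrt\tau$ from every $\sqrt{\lambda_b}$.

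Let $R(m)$ be the largest cut point not exceeding $\sqrt m$, or $\sqrt\Lambda$ if there is none. Set $u(m)=\sqrt\Lambda/R(m)$. Rounding lowers $\max(\sqrt m,\sqrt\Lambda)$ by at most $2\sqrt\tau\le2\sqrt\Lambda$. In particular, $3R(\lambda_b)\ge\max(\sqrt{\lambda_b},\sqrt\Lambda)$, which gives the first bound in (24).

With $d_b=|\sqrt{N_b}-\sqrt{\lambda_b}|$, the choice of cut points gives

$$|u(N_b)-u(\lambda_b)|\le\frac{|R(N_b)-R(\lambda_b)|}{R(\lambda_b)}\le\frac{(d_b+2\sqrt\tau)\,\mathbf 1\{d_b\ge\kappa\sqrt\tau\}}{R(\lambda_b)} .$$

Now (17) gives the second bound in (24). Since $u(m)=1$ for $m\le\Lambda=k^2\tau$, equation (21) bounds the second sum in (22) by

$$Ce^{-\kappa k^2\tau}\le Ck^{-s-1}e^{-\kappa\tau/2}.$$

It remains to stabilize the estimates of $\mu_c$. Closed classes use their known vectors. For an open class, put $k'=\lceil\sqrt k\rceil$ and let $\mu_c^\circ$ keep only the first $k'$ entries. Then $\|\mu_c^\circ-\mu_c\|_2^2\le Ck'^{\,1-2s}\le Ck^{1-s}$. Substituting $\mu_c^\circ$ in $F^u$ thus preserves (12), and (22) holds with the same substitution.

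Define $\tilde\mu_c(b)$ as follows. Find the rank $r\le k'+1$ for which $\sqrt{\lambda_{c,r}}$ is nearest to $\sqrt{N_b}$, taking the smaller rank in a tie. Return $\mu_{c,r}$ if $r\le k'$ and $\tilde c(b)=c$, and return zero otherwise.

The candidate values are at least $\kappa(n\tau)^{1/4}$ apart. An error $\tilde\mu_c(b)\ne\mu_c^\circ(b)$ therefore requires either $d_b\ge\kappa(n\tau)^{1/4}$, or a wrong class together with $\max(N_b,\lambda_b)\ge\lambda_{c,k'+1}\ge\kappa\sqrt{n\tau}$. By (17) and (21), its probability is at most $Ce^{-\kappa\sqrt{n\tau}}$.

There are $O(n)$ tokens with $\lambda_b\ge1$. For any other token, an error requires $N_b\ge x=\lceil\kappa\sqrt{n\tau}\,\rceil$. This has probability at most $(nL\mu_b)^x/x!\le C\lambda_be^{-x}$. Summing over tokens gives

$$\mathbb E\|\tilde\mu_c-\mu_c^\circ\|_2^2\le Cne^{-\kappa\sqrt{n\tau}}\le Ck^{-s-1}e^{-\kappa\tau/2},$$

where we used $2\sqrt{n\tau}\ge\sqrt n+\tau$ and $k^{s+1}\le n$. Finally $k^{-s-1}=\tau k/n$, and the factor $\tau$ is absorbed by reducing $\kappa$. This proves (12) for $\tilde F^u$. ∎

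**Proof of Corollary 3.** For (i), put $X=1/(\delta k^{s+1})$ and $\tau=n/k^{s+2}$. Apply (11) at a small constant multiple of $k$, so that its first term is at most $\kappa/2$. This gives $X\le C\tau e^{C\tau}\le e^{2C\tau}-1$, which is the lower bound.

Conversely, (12) at a large constant multiple of $k$ gives $\mathcal E_n\le\varepsilon$ and $\mathfrak D_n\le Ck^{-s-1}/(e^{\kappa\tau}-1)$. If $\tau\ge A\log(1+X)$ with $A$ large, the denominator is at least $\kappa AX$, so $\mathfrak D_n\le\delta$. The size condition in Theorem 2(b) holds because $X\ge k^{-2}$.

For the first range in (ii), use $k=An^{1-d}$ in (11) and $k=n^{1-d}$ in (12). For the second, use $k^{s+2}=An/\log n$ in (11) and $k^{s+2}=n/(A\log n)$ in (12). With $A$ sufficiently large, the second term of (11) is eventually below $\kappa/2$ in both ranges, and (12) gives $\mathfrak D_n=O(n^{-d})$. ∎

## C Constants for Additive Smoothing

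**Efficiency.** The inequality in Theorem 4 follows by rearranging (8). The proof of Lemma 5 shows that $e(u_\eta)$ is continuous in $\eta$ and tends to $1$ as $\eta\downarrow0$. It tends to infinity as $\eta\to\infty$, because $u_\eta\to1$ pointwise and $\sum_m\nu_m=\infty$. Since $e_\alpha>1$, some $\eta$ has $e(u_\eta)=e_\alpha$. That rule has $v(u_\eta)=(\Phi(\eta)-e_\alpha)/\eta$ and attains the bound.

**Strong smoothing.** Substitute $\lambda=\alpha x$ in (6). As $\alpha\to\infty$, the delta method gives $\mathbb E_\lambda u^2\to(1+x)^{-2}$ and $\alpha\operatorname{Var}_\lambda u\to x(1+x)^{-4}$. Inequality (25), with $\Lambda=\alpha$, supplies uniform integrability and bounds both expressions by $C\min(1,1/x)$. Dominated convergence yields

$$e_\alpha\sim\Gamma(2-\beta)\,\alpha^\beta,\qquad v_\alpha\sim\tfrac16\,\beta\,\Gamma(3-\beta)\,\alpha^{\beta-1}.$$

We use the standard expansion (NIST DLMF, §25.12)

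$$\operatorname{Li}_\beta(e^{-x})=\Gamma(1-\beta)x^{\beta-1}+\sum_{j\ge0}\zeta(\beta-j)\frac{(-x)^j}{j!},\qquad0<x<2\pi . \tag{26}$$

It gives $\Phi(\eta)\sim\eta^\beta/\Gamma(1-\beta)$. With $\eta=w\alpha$, the ratio in (15) therefore converges, locally uniformly in $w>0$, to

$$\frac{6\{w^\beta/\Gamma(1-\beta)-\Gamma(2-\beta)\}}{w\,\beta\,\Gamma(3-\beta)} .$$

Uniformly over large $\alpha$, the ratio is negative for small $w$ and at most $Cw^{\beta-1}$ for large $w$, so the suprema converge. The maximum occurs at $w^\beta=\Gamma(1-\beta)^2$ and equals (16). Its logarithm is

$$\log3-2\gamma-\sum_{j\ge1}\Big\{\frac{2\zeta(j+1)}{j+1}-\frac{1+2^{-j}}j\Big\}\beta^j .$$

Every coefficient in braces is positive: $\zeta(2)>3/2$, and $2j/(j+1)>1+2^{-j}$ for $j\ge2$. Thus (16) decreases from $3e^{-2\gamma}$ as $\beta\downarrow0$ to $8/\pi^2$ at $\beta=1/2$.

**The value $\alpha=5$.** Let $U,U'$ be independent $\operatorname{Beta}(5,1)$ variables, so that $5/(m+5)=\mathbb E\,U^m$. Since $\int e^{-x\lambda}d\sigma=x^{-\beta}$,

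$$e_5=\mathbb E(1-UU')^{-\beta}=25\,\mathrm B(5,1-\beta)\{\psi(6-\beta)-\psi(5)\},$$

$$e_5-v_5=\mathbb E(2-U-U')^{-\beta}=\frac{120^2\,\Gamma(1-\beta)}{\Gamma(11-\beta)}\Big\{2^{10-\beta}-2\sum_{j=0}^4\binom{10-\beta}j\Big\}.$$

Here $\mathrm B$ and $\psi$ are the beta and digamma functions. The first identity uses the density $-25x^4\log x$ of $UU'$. The second follows by integrating by parts five times in each variable.

At $\beta=1/2$, these identities and (26) give

$$e_5\approx2.13284,\qquad v_5\approx0.051709,\qquad\Phi(32)\approx3.69935 .$$

The ratio in (15) at $\eta=32$ exceeds $0.946$. Differentiating the same formulas at $\beta=0$ gives the limits

$$\lim_{\beta\downarrow0}\frac{e_5-1}\beta\approx1.37672,\qquad\lim_{\beta\downarrow0}\frac{v_5}\beta\approx0.062629,\qquad\lim_{\beta\downarrow0}\frac{\Phi(14)-1}\beta\approx2.23538 .$$

The limiting ratio at $\eta=14$ exceeds $0.979$. This completes Theorem 4. ∎
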